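# A Deterministic Large-Update Method for Linear Optimization in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Peng, Roos and Terlaky showed that large-update interior point methods based on self-regular proximities need $O(\sqrt n\log n\log\frac n\varepsilon)$ iterations, each with a new Newton matrix. We keep their matrix and change the right-hand side. For any $\theta\in(0,1)$, a single full step then multiplies the barrier parameter by $1-\theta$, so at most $\lceil\frac1\theta\log\frac{2n}\varepsilon\rceil$ iterations are needed from the usual centered start.

For linear optimization, the right-hand side is computed deterministically from the projection matrix of the Newton system, in $O(n^2\log n/(1-\theta))$ operations of exact real arithmetic. If matrices can be multiplied in $O(n^\omega)$ operations, with $2<\omega\le3$, a suitable $\theta$ gives a total of
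$$O\Big(n^\omega\Big(1+\frac{\log(1/\varepsilon)}{\log n}\Big)\Big)$$
operations. Matrix multiplication time for every such $\omega$ was recently reached by a randomized method of Jiang, Kyng and Zöcklein. We remove the randomization and reduce the number of matrix inversions by a factor of order $\log n$.

The same bounds hold for convex quadratic optimization. The iteration bound also holds for semidefinite optimization. There the operation bound carries over when the diagonal blocks have bounded order and spectral decompositions are charged cubic cost.

**Keywords:** Linear Optimization, Semidefinite Optimization, Interior Point Method, Large-Update Method, Self-Regularity, Matrix Multiplication Time.

**AMS Subject Classification:** 90C05, 90C22, 90C51

## 1 Introduction

We study large-update primal-dual interior point methods (IPMs) for linear optimization (LO) and semidefinite optimization (SDO). The LO problem and its dual are
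$$(P)\quad\min\{c^Tx: Ax=b,\ x\ge0\},\qquad (D)\quad\max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$
where $A\in\mathbb R^{m\times n}$ has rank $m$ and $n\ge2$. A feasible triple $(x,y,s)$ is *strictly feasible* if $x,s>0$. It is the *$\mu$-center* if moreover $xs=\mu e$, where $e$ is the all-one vector. As in [16], we suppose that a feasible triple with $x^0=s^0=e$ is given. The self-dual embedding [18] provides one, with $O(n)$ variables. The task is to find a feasible triple with $x^Ts\le\varepsilon$, where $0<\varepsilon<1$.

Given a strictly feasible triple and $\mu>0$, put
$$v=\sqrt{\frac{xs}\mu},\qquad \bar A=\frac1\mu A\,\mathrm{diag}\Big(\frac xv\Big),\qquad d_x=\frac{v\Delta x}x,\qquad d_s=\frac{v\Delta s}s. \tag{1}$$
Primal-dual methods take their search directions from the system
$$\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=r. \tag{2}$$
A large-update method multiplies $\mu$ by $1-\theta$, with $\theta$ bounded away from zero, and then takes steps until the iterate is back in a neighborhood of the center. The classical choice $r=v^{-1}-v$ gives the bound $O(n\log\frac n\varepsilon)$.

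Peng, Roos and Terlaky [16] chose $r=-\nabla\Psi(v)$ for a *self-regular* proximity $\Psi$ of barrier degree $q$. For fixed $\theta$ and $q$, their Theorems 3.17 and 4.14 give $O(n^{(q+1)/(2q)}\log\frac n\varepsilon)$ iterations for LO and SDO. For $q=\log n$ they give $O(\sqrt n\log n\log\frac n\varepsilon)$. Other kernel functions reach the same order [3], and Ai and Zhang [1] removed the factor $\log n$ with a wide-neighborhood method. In all these methods every iteration requires a new matrix $\bar A\bar A^T$ to be formed and factored.

A second line of work lowers the average cost of an iteration by updating this matrix lazily. It began with Karmarkar [13]. In classical arithmetic it led to Anstreicher's bound $O(n^3L/\log n)$ for input length $L$ [2]. Throughout, let $\omega\in(2,3]$ be any fixed number such that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations. Cohen, Lee and Song [7] obtained
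$$O^*(n^\omega+n^{2.5-\alpha/2}+n^{2+1/6})$$
by a randomized method. Here $\alpha$ is the dual exponent of matrix multiplication, and $O^*$ hides factors $n^{o(1)}$ and powers of $\log\frac1\varepsilon$. Van den Brand [5] matched this bound deterministically, and the randomized method of [12] lowered $1/6$ to $1/18$.

The closest earlier work is that of Jiang, Kyng and Zöcklein [11]. They reduce $\mu$ by a fixed factor with one matrix inversion, followed by randomized coordinate mirror descent on a fixed point equation for the next center. The descent takes expected time $O(n^2\log^4n)$. This removes the additional terms above. To our knowledge, no deterministic method has done so.

We give such a method, within the framework (2). The bounds for LO compare as follows.

| Method | Iterations | Operations | Deterministic |
|---|---|---|---|
| [16] | $O(\sqrt n\log n\log\frac n\varepsilon)$ | $O(n^{\omega+1/2}\log n\log\frac n\varepsilon)$ | yes |
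| [5] | $O^*(\sqrt n)$ | $O^*(n^\omega+n^{2.5-\alpha/2}+n^{2+1/6})$ | yes |
| [11] | $O(\log\frac n\varepsilon)$ | $O((n^\omega+n^2\log^4n)\log\frac n\varepsilon)$ | no |
| Theorem 3.6, fixed $\theta$ | $O(\log\frac n\varepsilon)$ | $O((n^\omega+n^2\log n)\log\frac n\varepsilon)$ | yes |
| Corollary 3.7 | $O(\log\frac n\varepsilon/\log n)$ | $O(n^\omega\log\frac n\varepsilon/\log n)$ | yes |

In particular, accuracy $\varepsilon=n^{-O(1)}$ is reached with a bounded number of matrix inversions.

We take the fixed point formulation, and the use of an $\ell_1$ bound in the scaled space, from [11]. The difference is that we do not solve the fixed point equation. We shift it slightly and only make its *average* residual small in the maximum norm. For fixed $\theta$, a deterministic rule achieves this with $O(n\log n)$ changes of single coordinates, and each change costs $O(n)$.

Our iteration uses the whole projection matrix of (2), so it is more than a single back-solve. For dense data with $m=\Theta(n)$ it has the same order of cost as an iteration of [16]. For sparse data, or for $m\ll n$, it can cost much more. We count exact real operations, including comparisons, square roots, exponentials and logarithms. We make no claim about bit complexity or parallel time.

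Section 2 develops the averaging procedure. Section 3 applies it to LO and convex quadratic optimization, and Section 4 to SDO. Section 5 lists open questions. The longest proof is in the appendix.

Products, quotients and scalar functions of vectors are taken coordinatewise. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $I$ for the identity, and $\succeq$ for the semidefinite order.

## 2 Lazy Averaging for Dissipative Maps

This section does not involve optimization problems. We define a class of maps, give a procedure that makes their average value small, and compare it with earlier methods.

### 2.1 Definitions and an Example

Let $\mathcal E=\mathcal E_1\times\dots\times\mathcal E_k$ be a product of Euclidean spaces. We call $z_i\in\mathcal E_i$ the $i$th *block* of $z\in\mathcal E$. For LO, each block will be one coordinate.

**Definition 2.1** *The dissipation of a map $G:\mathcal E\to\mathcal E$ is*
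$$\mathcal D(z)=\langle G(z),z\rangle-\tfrac12\|G(z)\|^2=\tfrac12\big(\|z\|^2-\|z-G(z)\|^2\big).$$
*The map is $\rho$-dissipative if*
$$\mathcal D(z)\ge\sum_{i=1}^k(1+\|z_i\|)-\rho\qquad\text{for all }z\in\mathcal E. \tag{3}$$

For example, let $H$ be an orthogonal $n\times n$ matrix and $G(z)=z-H(|z|-2e)$. Then $\mathcal D(z)=2\|z\|_1-2n$, so $G$ is $3n$-dissipative.

**Lemma 2.2** *If $G$ is $\rho$-dissipative, then $\rho\ge k$ and $\|G(z)\|\le2\|z\|+2\rho$ for all $z$.*

**Proof:** Since $\mathcal D(0)\le0$, inequality (3) gives $\rho\ge k\ge1$. It also gives $\|z-G(z)\|^2\le\|z\|^2+2\rho$. Hence $\|G(z)\|\le2\|z\|+\sqrt{2\rho}\le 2\|z\|+2\rho$. □

On each $\mathcal E_i$ we use the smooth function
$$\phi(w)=\cosh\|w\|,\qquad \nabla\phi(w)=\frac{\sinh\|w\|}{\|w\|}\,w,\qquad\nabla\phi(0)=0 .$$

**Lemma 2.3** *We have*
$$\|\nabla\phi(w)\|\le\phi(w)\le1+\|\nabla\phi(w)\|, \tag{4}$$
*and, whenever $\|u\|\le\frac12$,*
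$$\phi(w+u)\le\phi(w)+\langle\nabla\phi(w),u\rangle+\phi(w)\|u\|^2. \tag{5}$$

**Proof:** Inequality (4) follows from $0<\cosh t-\sinh t\le1$ for $t\ge0$. At a point of norm $t$, each eigenvalue of the Hessian of $\phi$ is $\cosh t$ or $(\sinh t)/t$, and so is at most $\cosh t$. On the segment from $w$ to $w+u$ we have $\phi\le\exp(\frac12)\phi(w)\le2\phi(w)$. Taylor's theorem gives (5). □

### 2.2 The Procedure and Its Fundamental Properties

The procedure accumulates values of $G$ in a vector $w$. It evaluates $G$ at a point $z$ determined by an older copy $\hat w$ of $w$. Each block has a clock $\kappa_i$ that decides when this copy is renewed.

**Lazy Averaging Procedure**

```
Input: a ρ-dissipative map G; a number of steps T ≥ 1.
begin
  η := 1/(24ρ);  w := 0;  ŵ := 0;  z := 0;  κ_i := 0 for all i;
  for j = 0, ..., T−1 do
  begin
    z^j := z;  g^j := G(z);  w := w − η g^j;
    for all i do  κ_i := κ_i + η ( φ(ŵ_i) + ‖g^j_i‖² );
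    for all i with κ_i ≥ 1/8 do            {refresh block i}
      ŵ_i := w_i;  z_i := ∇φ(w_i);  κ_i := 0
  end
end
```

A block of $z$ changes only when it is refreshed. The next theorem shows that this happens at most $4/3$ times per step on average, however many blocks there are.

**Theorem 2.4** *Let $G$ be $\rho$-dissipative and put $\bar g=\frac1T\sum_{j<T}g^j$. Then*

*(i) $\|\bar g_i\|\le 24\rho\log(4\rho)/T$ for every block $i$;*

*(ii) $\sum_{j<T}\mathcal D(z^j)\le0$;*

*(iii) the total number of refreshes, over all blocks and steps, is at most $4T/3$.*

**Proof:** See the appendix. □

### 2.3 Relations to Earlier First-Order Methods

Steering an average toward a target by a potential goes back to Blackwell [4]. Hyperbolic cosine potentials are used for IPMs in [5, 7]. With scalar blocks and no delay, our procedure is mirror descent with the hyperbolic entropy of [8]. Exponential weights with one matrix column per step appear in the randomized method of Grigoriadis and Khachiyan [9]. Maps such as the example above come from operator splitting [15].

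The method of [11] also treats large coordinates more often than small ones, and it also absorbs its errors in the term $\frac12\|G\|^2$. It seeks a residual of size $n^{-5}$ and relies on strong monotonicity. For that purpose it samples coordinate $i$ at a rate of order $(1+|z_i|)^2$, and these rates can add up to order $n^2$. Theorem 2.4 needs no monotonicity. Apart from the term $\|g_i^j\|^2$, our clocks run at a rate of order $1+|z_i|$, and in our application these rates add up to $O(n)$.

## 3 A New Primal-Dual Method for LO and Its Complexity

We first relate our neighborhood to self-regular proximities and state the algorithm. We then analyze one step and derive the complexity. The last subsection allows a quadratic objective.

### 3.1 The Neighborhood and Self-Regular Proximities

For $\gamma\ge2$ and $v$ as in (1), let
$$\mathcal N_\gamma(\mu)=\{(x,y,s)\text{ strictly feasible}:\ v\ge e,\ \|v\|^2\le\gamma n\}.$$
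A self-regular proximity has the form $\Psi(v)=\sum_i\psi(v_i)$. Of the conditions in [16] we need only $\psi(1)=\psi'(1)=0$ and
$$\nu_1(t^{p-1}+t^{-1-q})\le\psi''(t)\le\nu_2(t^{p-1}+t^{-1-q}),$$
where $p,q\ge1$ and $\nu_2\ge\nu_1>0$.

Our iterates will lie in $\mathcal N_2(\mu)$. The next result places them in the large neighborhoods of [16] with $p=1$. It also shows that the neighborhoods giving the best bound in [16] are contained in sets $\mathcal N_\gamma$ with an absolute constant $\gamma$.

**Proposition 3.1** *(i) If $p=1$, then $\Psi(v)\le\nu_2n$ on $\mathcal N_2(\mu)$, for every $q$.*

*(ii) If $q=\log n\ge2$, then every strictly feasible triple with $\Psi(v)\le\nu_1n$ lies in $\mathcal N_\gamma(\mu')$, where $\gamma=6\exp(8)$ and $\mu'=\exp(-8)\mu$.*

**Proof:** (i) For $t\ge1$ we have $\psi''(t)\le2\nu_2$, so $\psi(t)\le\nu_2(t-1)^2\le\nu_2(t^2-1)$. Now sum over the coordinates.

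(ii) We have $\psi''\ge\nu_1$ and $\psi''\ge\nu_1t^{-1-q}$. Integrating each bound twice gives
$$\tfrac12\|v-e\|^2\le n,\qquad \frac{v_i^{1-q}-1}{q(q-1)}+\frac{v_i-1}q\le n .$$
The first inequality implies $\|v\|^2\le6n$. The second implies $v_i^{1-q}\le q^2n\le\exp(2q)$, whence $v_i\ge\exp(-4)$. □

### 3.2 The Algorithm

Let $(x,y,s)\in\mathcal N_\gamma(\mu)$. We form $v$ and $\bar A$ with the value of $\mu$ *before* the update. The matrix
$$H=I-2\bar A^T(\bar A\bar A^T)^{-1}\bar A \tag{6}$$
is the reflection in the null space of $\bar A$, and hence is orthogonal. The solution of (2) satisfies $d_x-d_s=Hr$ and $d_x^Td_s=0$.

Fix $\theta\in(0,1)$ and put
$$\sigma=1-\theta,\qquad\delta=\frac\sigma{2\gamma},\qquad\rho=(2\gamma+3)n,\qquad T=\Big\lceil\frac{12\rho\log(4\rho)}\delta\Big\rceil. \tag{7}$$
Note that $\delta\le\frac14$. We use the Chen–Harker–Kanzow–Smale function (see [6])
$$\chi(t)=\tfrac12\big(\sqrt{t^2+4\sigma}+t\big)>0,$$
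which satisfies $\chi(t)\chi(-t)=\sigma$ and $\chi(t)-\chi(-t)=t$. Define
$$f(t)=\sqrt{t^2+4\sigma}+2\delta,\qquad G(z)=z-H\big(f(z)-2v\big). \tag{8}$$

If $G(z)=0$, the choice $r=f(z)-2v$ gives
$$v+d_x=\chi(z)+\delta e,\qquad v+d_s=\chi(-z)+\delta e.$$
For $\delta=0$ this is the $\sigma\mu$-center, and $G(z)=0$ is the equation of [11] in primal-dual scaling. The margin $\delta$ will absorb the average residual.

**Large-Update Primal-Dual Algorithm for LO**

```
Input: an accuracy ε ∈ (0,1); an update parameter θ ∈ (0,1);
       a triple (x,y,s) in N_2(1).
begin
  μ := 1;  define σ, δ, ρ, T by (7) with γ = 2;
  while 2nμ > ε do
  begin
    form v, Ā and H by (1) and (6);
    run T steps of the Lazy Averaging Procedure on the map (8);
    r := (1/T) Σ_j f(z^j) − 2v;
    solve (2) for Δx, Δy, Δs;
    x := x + Δx;  y := y + Δy;  s := s + Δs;  μ := (1−θ)μ
  end
end
```

**Remark 3.2** The step is always full, and there are no recentering iterations. The start $x^0=s^0=e$ lies in $\mathcal N_2(1)$. Any other strictly feasible triple lies in some $\mathcal N_\gamma(\mu)$. Theorem 3.4 moves it into $\mathcal N_2(\sigma\mu)$ in one iteration, with $T=O(\gamma^2n\log(\gamma n)/\sigma)$.

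### 3.3 Estimate of the Proximity after a Step

**Lemma 3.3** *Let $(x,y,s)\in\mathcal N_\gamma(\mu)$. The map (8) satisfies*
$$\mathcal D(z)\ge2(1-\delta)\,v^Tf(z)-2\|v\|^2-2n\sigma, \tag{9}$$
*and it is $\rho$-dissipative with the coordinates as blocks.*

**Proof:** Write $f=f(z)$. Since $H$ is orthogonal,
$$\mathcal D(z)=\tfrac12\big(\|z\|^2-\|f-2v\|^2\big)=2v^Tf-2\|v\|^2-\tfrac12\big(\|f\|^2-\|z\|^2\big). \tag{10}$$
For every real $t$,
$$f(t)^2-t^2=4\sigma+4\delta f(t)-4\delta^2 .$$
Because $f>0$ and $v\ge e$, it follows that $\|f\|^2-\|z\|^2\le4n\sigma+4\delta\,v^Tf$. This proves (9).

Next, $2(1-\delta)\ge1$ and $v^Tf\ge\|z\|_1$. So (9) gives $\mathcal D(z)\ge\|z\|_1-(2\gamma+2)n$, which is (3). □

**Theorem 3.4** *Let $(x,y,s)\in\mathcal N_\gamma(\mu)$ and $\theta\in(0,1)$. Run the Lazy Averaging Procedure on (8) with the parameters (7), and put*
$$\bar f=\frac1T\sum_{j<T}f(z^j),\qquad r=\bar f-2v.$$
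*Then the full step along the solution of (2) gives a triple $(x_+,y_+,s_+)\in\mathcal N_2((1-\theta)\mu)$.*

**Proof:** The first two equations in (2) preserve the equality constraints. Put $\xi=v+d_x$ and $\zeta=v+d_s$. Then
$$x_+=\frac{x\xi}v,\qquad s_+=\frac{s\zeta}v,\qquad x_+s_+=\mu\,\xi\zeta .$$
So it suffices to prove
$$\xi,\zeta>0,\qquad\xi\zeta\ge\sigma e,\qquad\xi^T\zeta\le2n\sigma. \tag{11}$$

Let $\bar z$ be the average of the $z^j$. Averaging (8) gives $Hr=\bar z-\bar g$. Since $\xi+\zeta=\bar f$ and $\xi-\zeta=Hr$, we obtain
$$\xi=\frac1T\sum_j\chi(z^j)+\delta e-\frac{\bar g}2,\qquad\zeta=\frac1T\sum_j\chi(-z^j)+\delta e+\frac{\bar g}2. \tag{12}$$
By Lemma 3.3, Theorem 2.4 applies. Part (i) and the choice of $T$ give $|\bar g_i|\le2\delta$ for all $i$. Hence $\xi,\zeta>0$, and the Cauchy–Schwarz inequality yields
$$\xi_i\zeta_i\ge\Big(\frac1T\sum_j\chi(z^j_i)\Big)\Big(\frac1T\sum_j\chi(-z^j_i)\Big)\ge\sigma .$$

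For the last claim in (11), average (9) over $j$ and use Theorem 2.4(ii). This gives
$$(1-\delta)\,v^T\bar f\le\|v\|^2+n\sigma. \tag{13}$$
Since $d_x^Td_s=0$, $\delta\|v\|^2\le n\sigma/2$ and $\delta\le\frac14$, we conclude that
$$\xi^T\zeta=\|v\|^2+v^Tr=v^T\bar f-\|v\|^2\le\frac{n\sigma+\delta\|v\|^2}{1-\delta}\le2n\sigma. \tag{14}$$
□

### 3.4 Complexity of the Algorithm

**Lemma 3.5** *Given $H$ and $v$, the algorithm computes $r$ in $O(n^2\log n/(1-\theta))$ operations.*

**Proof:** For $\gamma=2$ we have $T=\lceil336\,n\log(28n)/\sigma\rceil$. Store $f(z)$, $G(z)$, the numbers $\phi(\hat w_i)$ and the running sum of the $f(z^j)$. Initializing them costs $O(n^2)$.

In each step, updating $w$, the clocks and the running sum costs $O(n)$. A refresh changes one coordinate of $z$ and of $f(z)$. So $G(z)$ changes by a multiple of a unit vector and a multiple of one column of $H$, which again costs $O(n)$. By Theorem 2.4(iii) there are at most $4T/3$ refreshes. The total is $O(n^2+nT)$. □

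We can now state the main result.

**Theorem 3.6** *Let $\theta\in(0,1)$ and let the starting triple lie in $\mathcal N_2(1)$. The algorithm is deterministic, keeps its iterates in $\mathcal N_2(\mu)$, and returns a strictly feasible triple with $x^Ts\le\varepsilon$ after*
$$\left\lceil\frac{\log(2n/\varepsilon)}{\log(1/(1-\theta))}\right\rceil\le\left\lceil\frac1\theta\log\frac{2n}\varepsilon\right\rceil \tag{15}$$
*iterations. Each iteration inverts one $m\times m$ matrix and takes*
$$O\Big(n^\omega+\frac{n^2\log n}{1-\theta}\Big)$$
*operations in all. The implied constant does not depend on $\theta$ or on the data.*

**Proof:** By Theorem 3.4 and induction, the iterate after $l$ iterations lies in $\mathcal N_2(\sigma^l)$. Its duality gap is at most $2n\sigma^l$, which gives (15).

The matrix $\bar A\bar A^T$ is positive definite. Recursive block elimination [17] therefore inverts it in $O(n^\omega)$ operations without pivoting. Forming $H$ and solving (2) take a bounded number of further matrix products. Lemma 3.5 accounts for the rest. □

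For fixed $\theta$, the iteration bound is smaller than the best bound of [16] by a factor of order $\sqrt n\log n$. The inversion then dominates the cost, so the update can be made deeper at no extra order of cost.

**Corollary 3.7** *With $1-\theta=n^{-(\omega-2)/2}$ and a start in $\mathcal N_2(1)$, the algorithm takes*
$$\left\lceil\frac2{\omega-2}\cdot\frac{\log(2n/\varepsilon)}{\log n}\right\rceil\ \text{iterations and}\quad O\Big(n^\omega\Big(1+\frac{\log(1/\varepsilon)}{\log n}\Big)\Big)\ \text{operations}.$$
*The implied constant depends on $\omega$.*

**Proof:** Here $n^2\log n/(1-\theta)=n^{1+\omega/2}\log n$, which is $O(n^\omega)$ because $\omega>2$. □

For $\omega=3$ and $\log\frac1\varepsilon=O(L)$, this has the order of Anstreicher's bound [2]. The corollary extends his saving of a factor $\log n$ to every admissible $\omega>2$.

### 3.5 Relaxing the Orthogonality of the Directions

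Add a term $\frac12x^TQx$ to the objective of $(P)$, with $Q$ symmetric positive semidefinite. Dual feasibility becomes $A^Ty+s=c+Qx$, and the duality gap is still $x^Ts$. The second equation of (2) becomes
$$\bar A^T\Delta y+d_s=\bar Qd_x,\qquad\bar Q=\frac1\mu\,\mathrm{diag}\Big(\frac xv\Big)\,Q\,\mathrm{diag}\Big(\frac xv\Big).$$
We let $H$ be the matrix of the map $r\mapsto d_x-d_s$ for this system.

**Proposition 3.8** *With these changes, Theorems 3.4 and 3.6 and Corollary 3.7 hold for convex quadratic optimization, with one additional $n\times n$ inversion per iteration.*

**Proof:** With the positive definite matrix $M=I+\bar Q$, elimination gives
$$H=2\big(M^{-1}-M^{-1}\bar A^T(\bar AM^{-1}\bar A^T)^{-1}\bar AM^{-1}\big)-I .$$
This costs $O(n^\omega)$.

The function $\Omega(r)=d_x^Td_s=d_x^T\bar Qd_x$ is nonnegative and convex in $r$, and $\|Hr\|^2=\|r\|^2-4\Omega(r)$. So the right-hand sides of (9) and (10) gain the term $2\Omega(f(z)-2v)$. In particular, $G$ is still $\rho$-dissipative.

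Identity (12) uses only the linearity of $H$, so the first two claims in (11) follow as before. By Jensen's inequality, (13) becomes
$$(1-\delta)v^T\bar f+\Omega(r)\le\|v\|^2+n\sigma .$$
As $\Omega(r)\ge0$, the quantity $\xi^T\zeta=v^T\bar f+\Omega(r)-\|v\|^2$ obeys the bound in (14). The remaining arguments are unchanged. □

## 4 A New Primal-Dual Algorithm for Semidefinite Optimization

We first carry the search direction over to SDO and then count operations.

### 4.1 The Search Direction for SDO

Let $\mathcal E$ be the space of symmetric block-diagonal matrices with $k$ blocks of orders $n_1,\dots,n_k$, equipped with the trace inner product. Put $n=\sum_in_i\ge2$, $d=\max_in_i$ and $N=\dim\mathcal E$. The case $k=1$ is general SDO. For $C\in\mathcal E$ and linearly independent $A_1,\dots,A_m\in\mathcal E$, consider
$$\min\{\langle C,X\rangle:\langle A_l,X\rangle=b_l\ (l\le m),\ X\succeq0\},\qquad\max\Big\{b^Ty:\sum_ly_lA_l+S=C,\ S\succeq0\Big\},$$
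with $X,S\in\mathcal E$.

Like [16], we use the Nesterov–Todd scaling [14]. Let $W\succ0$ satisfy $WSW=X$, and put
$$D=W^{1/2},\qquad V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad\bar A_l=\frac{DA_lD}{\sqrt\mu}.$$
Then $V^2$ is similar to $XS/\mu$. The set $\mathcal N_\gamma(\mu)$ now consists of the strictly feasible triples with $V\succeq I$ and $\|V\|^2\le\gamma n$. System (2) becomes
$$\langle\bar A_l,D_X\rangle=0\ (l\le m),\qquad\sum_l\Delta y_l\bar A_l+D_S=0,\qquad D_X+D_S=R, \tag{16}$$
with $\Delta X=\sqrt\mu\,DD_XD$ and $\Delta S=\sqrt\mu\,D^{-1}D_SD^{-1}$.

Let $H$ be the reflection of $\mathcal E$ in the orthogonal complement of the $\bar A_l$, so that $D_X-D_S=HR$. Apply $f$ and $\chi$ to matrices through their eigenvalues. The algorithm is that of Section 3.2, with the diagonal blocks as blocks and with
$$G(Z)=Z-H\big(f(Z)-2V\big),\qquad R=\frac1T\sum_{j<T}f(Z^j)-2V .$$

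**Lemma 4.1** *With the parameters (7), the full step maps $\mathcal N_\gamma(\mu)$ into $\mathcal N_2((1-\theta)\mu)$.*

**Proof:** Identity (10) holds in $\mathcal E$. Summing over eigenvalues gives
$$\|f(Z)\|^2-\|Z\|^2\le4n\sigma+4\delta\,\mathrm{Tr}f(Z).$$
Since $f(t)\ge|t|$ and $V\succeq I$, we also have
$$\sum_i\|Z_i\|\le\mathrm{Tr}f(Z)\le\langle V,f(Z)\rangle .$$
Hence (9) holds in matrix form. As $k\le n$, the map $G$ is $\rho$-dissipative.

Put $\Xi=V+D_X$ and $\Sigma=V+D_S$. Theorem 2.4(i) gives $-2\delta I\preceq\bar g\preceq2\delta I$. The matrix form of (12) then yields
$$\Xi\succeq\frac1T\sum_j\chi(Z^j)\succ0,\qquad\Sigma\succeq\frac1T\sum_j\chi(-Z^j)\succ0 .$$
Because $\chi(-Z^j)=\sigma\chi(Z^j)^{-1}$, it follows that
$$\begin{pmatrix}\Xi&\sqrt\sigma I\\\sqrt\sigma I&\Sigma\end{pmatrix}\succeq\frac1T\sum_j\begin{pmatrix}\chi(Z^j)&\sqrt\sigma I\\\sqrt\sigma I&\chi(-Z^j)\end{pmatrix}\succeq0 .$$
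Taking a Schur complement gives $\Sigma\succeq\sigma\Xi^{-1}$. So all eigenvalues of $\Xi\Sigma$ are at least $\sigma$.

The derivation of (13) and (14) uses only inner products, and it gives $\langle\Xi,\Sigma\rangle\le2n\sigma$. Finally, $X_+=\sqrt\mu D\Xi D$ and $S_+=\sqrt\mu D^{-1}\Sigma D^{-1}$ are positive definite, and $X_+S_+$ is similar to $\mu\,\Xi\Sigma$. □

### 4.2 Complexity of the Algorithm

We follow the convention of charging $O(t^3)$ operations for a spectral decomposition of order $t$.

**Theorem 4.2** *Let $\theta\in(0,1)$ and let the starting triple lie in $\mathcal N_2(1)$. The algorithm returns a strictly feasible triple with $\mathrm{Tr}(XS)\le\varepsilon$ after the number of iterations in (15). Each iteration inverts one $m\times m$ Newton matrix and takes*
$$O\Big(N^\omega+\frac{nNd^2\log n}{1-\theta}\Big) \tag{17}$$
*operations. For $k=1$ it can also be carried out in*
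$$O\Big(m^2n^2+\frac{(mn^3+n^4)\log n}{1-\theta}\Big) \tag{18}$$
*operations, without fast matrix multiplication.*

**Proof:** The iteration count follows from Lemma 4.1.

The scaling and the matrices $\bar A_l$ cost $O(m\sum_in_i^3)=O(Nnd^2)$. In an orthonormal basis of $\mathcal E$ that respects the blocks, $H$ is given by (6) and costs $O(N^\omega)$. Apart from refreshes, a step of the procedure costs $O(N)$. A refresh needs one spectral decomposition of order at most $d$ and at most $d^2$ columns of $H$, so it costs $O(Nd^2)$. Theorem 2.4(iii) and $T=O(n\log n/\sigma)$ give (17).

For (18), do not form $H$. The matrices $\bar A_l$ and the inverse of their Gram matrix cost $O(mn^3+m^2n^2)$. Each of the $T$ evaluations of $G$ then costs $O(mn^2+n^3)$. □

If $d$ is bounded, then $N=O(n)$ and Corollary 3.7 holds unchanged. If $k=1$ and $m\ge n^{1+\beta}$ for a fixed $\beta>0$, take $1-\theta=n^{-\beta/2}$. Then (18) is $O(m^2n^2)$, the classical cost of one dense iteration of [16], and the number of iterations is $O(1+\log\frac1\varepsilon/\log n)$. For a single large block we do not claim to improve the running times obtained with fast matrix multiplication, such as those of [10].

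## 5 Concluding Remarks

The factor $\sqrt n\log n$ in the large-update bound of [16] disappears when the right-hand side of the Newton system is computed by lazy averaging. For LO with fixed $\theta$, this computation costs as much as $O(\log n)$ dense matrix-vector products. The result is a deterministic method that runs in matrix multiplication time.

Several questions remain open.

- The method forms a dense $n\times n$ matrix, and we do not know how to make it exploit sparsity or small $m$.
- For SDO with one large block, every refresh changes the whole matrix $Z$, so laziness saves nothing. Refreshing parts of the spectrum separately would require a new idea.
- The iterates stay in a wide neighborhood, whereas those of [11] stay in a narrow $\ell_\infty$ neighborhood. We have not analyzed recentering to an arbitrary threshold for $\Psi$.
- We have not optimized the constants, studied rounding errors, or tested the method numerically.

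## 6 Appendix

**Proof of Theorem 2.4:**

*The potential.* At any moment, let $J_i$ be the set of steps whose increments have been added to $w_i$ since block $i$ was last refreshed, or since the start if it has not been refreshed. Put
$$u_i=w_i-\hat w_i=-\eta\sum_{j\in J_i}g_i^j,\qquad a_i=\eta\,|J_i|\,\phi(\hat w_i),\qquad h_i=\eta\sum_{j\in J_i}\|g_i^j\|^2 .$$
Then $\kappa_i=a_i+h_i$ and $z_i=\nabla\phi(\hat w_i)$. The Cauchy–Schwarz inequality gives
$$\phi(\hat w_i)\|u_i\|^2\le a_ih_i. \tag{19}$$
Define
$$\Lambda_i=\phi(\hat w_i)+\langle z_i,u_i\rangle+\tfrac14h_i,\qquad\Lambda=\sum_i\Lambda_i,\qquad\Phi=\sum_i\phi(\hat w_i).$$
By (5) and (19),
$$\phi(w_i)\le\Lambda_i\qquad\text{whenever }\|u_i\|\le\tfrac12\text{ and }a_i\le\tfrac14. \tag{20}$$
A superscript $j$ denotes the value after $j$ complete steps. Thus $\Lambda^0=k$.

*Estimates between steps.* Between steps, every clock is below $\frac18$. Hence $a_i,h_i<\frac18$, and (19) gives
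$$\|u_i\|\le\sqrt{a_ih_i}\le\frac{\kappa_i}2<\frac1{16}.$$
So (20) applies. Moreover, $\|z_i\|\le\phi(\hat w_i)$ by (4), and $\phi\ge1$. Therefore, for $0\le j\le T$,
$$\tfrac{15}{16}\Phi^j\le\Lambda^j\le2\Phi^j,\qquad k\le\sum_i\phi(w_i^j)\le\Lambda^j. \tag{21}$$

*One step.* We prove by induction that $\Lambda^j\le2\rho$. For $j=0$ this follows from Lemma 2.2. Suppose it holds for some $j<T$. By (21), (4) and Lemma 2.2,
$$\Phi^j\le3\rho,\qquad\|z^j\|\le3\rho,\qquad\|g^j\|\le8\rho .$$

Consider the moment in step $j$ when $w$ and the clocks have been updated but no block has yet been refreshed. Up to that moment $\Lambda$ has changed by exactly
$$-\eta\langle g^j,z^j\rangle+\tfrac\eta4\|g^j\|^2=-\eta\,\mathcal D(z^j)-\tfrac\eta4\|g^j\|^2 .$$
Since $\eta=1/(24\rho)$, every block then satisfies
$$\|u_i\|\le\tfrac1{16}+8\rho\eta<\tfrac12,\qquad a_i\le\tfrac18+3\rho\eta=\tfrac14 .$$
A refresh replaces $\Lambda_i$ by $\phi(w_i)$, which by (20) is no larger. Hence
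$$\Lambda^{j+1}\le\Lambda^j-\eta\,\mathcal D(z^j)-\tfrac\eta4\|g^j\|^2. \tag{22}$$

By (3) and (4) we have $\mathcal D(z^j)\ge\Phi^j-\rho$. Thus
$$\Lambda^{j+1}\le\Lambda^j-\eta\big(\Phi^j+\tfrac14\|g^j\|^2\big)+\eta\rho. \tag{23}$$
As $\Phi^j\ge\Lambda^j/2$, we obtain $\Lambda^{j+1}\le(1-\frac\eta2)\Lambda^j+\eta\rho\le2\rho$. This completes the induction, and so (22) and (23) hold for all $j<T$.

*Proof of (i).* By (21),
$$\tfrac12\exp\|w_i^T\|\le\phi(w_i^T)\le\Lambda^T\le2\rho .$$
Since $w^T=-\eta T\bar g$, it follows that $\|\bar g_i\|\le\log(4\rho)/(\eta T)=24\rho\log(4\rho)/T$.

*Proof of (ii).* Sum (22) over $j<T$ and use $\Lambda^T\ge k=\Lambda^0$.

*Proof of (iii).* Summing (23) in the same way gives
$$\eta\sum_{j<T}\big(\Phi^j+\tfrac14\|g^j\|^2\big)\le\eta\rho T=\frac T{24}.$$
The total amount added to all clocks is $\eta\sum_{j<T}(\Phi^j+\|g^j\|^2)$, which is therefore at most $T/6$. Each refresh removes at least $\frac18$ from a clock. Hence there are at most $4T/3$ refreshes. □
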